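# Orientational order for parallel hard regular 6k-gons in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for the hard-sphere model are known in regimes where its Gibbs measure is unique, but it is open whether uniqueness ever fails in Euclidean space. We prove that it fails in the plane when the discs are replaced by translates of a regular $6k$-gon, for every $k\ge2$. At every sufficiently large fugacity, depending on $k$, this continuous model has at least $k$ translation-invariant Gibbs measures. They differ in the orientation of a local triangular crystal. For even $k$ and large fugacity, we also show that local reversible Markov chains on suitable square tori have worst-case mixing time exponential in the side length. This holds in the continuum and for every sufficiently fine discretization.

Our main tool is a convexity bound on the free energy of a crystal with arbitrary defects. It lets us join independent copies of a Gibbs distribution at a cost far below that of a domain wall, which gives a Peierls estimate without reflection positivity or a cluster expansion.

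## 1 Introduction

Hard-particle models ask whether geometry alone can create order. The best-known example is the hard-sphere model, in which particles interact only by not overlapping. Simulations predict that it freezes at high density, but no phase transition has been proven in any Euclidean dimension [4].

We study the grand-canonical ensemble for the balls of a general norm. Let $K\subset\mathbb R^d$ be a centrally symmetric convex body. A point set $\omega$ is *admissible* if $x-y\notin\operatorname{int}K$ for all distinct $x,y\in\omega$, that is, if the particles $x+K/2$ do not overlap. The *Gibbs distribution* on a region $\mathbb V$ at fugacity $\lambda$ is a Poisson point process of intensity $\lambda$, conditioned on being admissible. Its partition function is

$$Z(\mathbb V,\lambda)=\sum_{n\ge0}\frac{\lambda^n}{n!}\int_{\mathbb V^n}\mathbf 1\{\{x_1,\dots,x_n\}\text{ is admissible}\}\,dx .$$

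For Euclidean balls of unit volume, Friedrich, Göbel, Krejca and Pappik [1] approximate the partition function of a cube in polynomial time for $\lambda<e/2^d$. This matches the uniqueness bound $\lambda<e/|K|$ of Michelen and Perkins [2], which holds for every $K$. Both regimes were recently extended to a spectral threshold [3]. These results leave open whether there is any transition at which such improvements have to stop.

We answer this question for polygonal approximations of the disc. From now on, $d=2$ and $K$ is a regular $6k$-gon of inradius $1$, with $k\ge2$. The midpoints of its edges form $k$ regular hexagons, which generate triangular lattices $\mathbb L_1,\dots,\mathbb L_k$ of spacing $1$. Fix a sufficiently small $\delta=\delta(k)>0$. Three particles form a *triangle of type $i$* if their difference vectors are within $\delta$ of those of an elementary triangle of $\mathbb L_i$.

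**Theorem 1.** *Let $k\ge2$ and $\kappa\in(0,1/2)$. There is a $\lambda_0$ such that for all $\lambda\ge\lambda_0$ the model has translation-invariant Gibbs measures $\mu_1,\dots,\mu_k$ on $\mathbb R^2$ with the following property. Under $\mu_i$, the triangles of type $i$ almost surely cover a set of density at least $1-\kappa$. In particular, these measures are distinct.*

Together with [2], this proves a phase transition. The simplest instance is the regular dodecagon, and the particles converge to discs as $k\to\infty$. Our $\lambda_0$ depends on $k$ and is not explicit, so the theorem does not cover round discs.

To the best of our knowledge, this is the first phase transition for a single convex particle shape in the Euclidean plane. Earlier continuum results use several species [6], many-body or spatially inhomogeneous interactions [7–9], specially constructed pair potentials [10], or several allowed particle orientations [11]. The closest results are for hard discs in the hyperbolic plane, where the proof relies on non-amenability [4], and for a non-convex "zipper" particle in the Euclidean plane [12]. Gaál [13] proves orientational order for hard discs after restricting the configurations to be locally crystalline. We impose no such restriction.

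### 1.1 Discretization and clique dynamics

The algorithm of [1] replaces the continuous model by its *hard-core representation*. At resolution $\varrho\in\mathbb N$, the centers are restricted to $\varrho^{-1}\mathbb Z^2$ and each has weight $\lambda/\varrho^2$. This instance is sampled by clique dynamics, which changes at most one particle per step. The authors ask to what extent phase transitions are preserved under fine discretization.

For discs on a fixed grid, order at high fugacity is known from Pirogov–Sinai theory [14], but the required fugacity grows with the resolution. In the next result, the fugacity is fixed first.

**Theorem 2.** *Let $k\ge2$ be even, and orient $K$ so that no edge normal is parallel to a coordinate axis. For every sufficiently large $\lambda$, there are $R,\varrho_0,c>0$ such that the following holds for all sufficiently large multiples $\ell$ of $R$. Consider the continuous model on $(\mathbb R/\ell\mathbb Z)^2$, or its hard-core representation at any resolution $\varrho\ge\varrho_0$. Every Markov chain that is reversible for the Gibbs distribution and changes a bounded number of particles per step has worst-case mixing time at least $e^{c\ell}$.*

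### 1.2 Free energy via convexity

At high pressure $P$, particles in a crystal move by about $1/P$, and each defect costs free energy of order $P$. However, the crystal can also be translated, strained and slightly rotated. Indeed, planar hard-core systems do not break translation symmetry [5], so we cannot expand around a fixed ground state.

The flat sides of $K$ make the configurations of a defect-free crystal an exact polytope. For spheres, this is the high-density approximation of Salsburg and Wood [15]. The volume of the polytope is log-concave in its constraints. Averaging the constraints over translations shows that no boundary condition improves on the bulk free energy by more than a logarithmic term per boundary particle. Related arguments appear in work on random hives [16] and random surfaces [17, 18].

In Section 4, we extend this bound to arbitrary configurations with an error of $o(1/P)$ per unit area. This precision is needed because a rotation by an angle $1/P$ costs only order $1/P$ per particle.

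### 1.3 A Peierls estimate from random translates

Suppose that some pattern of domain walls is too likely. We cut out the domains of one type and cover the torus with independent random translates of them, as in Matheron's dead-leaves model [19]. Neighboring pieces carry crystals with different offsets. We join them by slightly strained strips of width much larger than $P$, at a cost per unit length that is a small multiple of $P$. A domain wall costs more, so for some type the resulting distribution violates the Gibbs variational principle. Section 5 carries this out.

### 1.4 Outlook

The main open case is the round disc. There the orientation varies continuously, and our separation into finitely many types is unavailable. We also do not determine the number or the order of the transitions for polygons. Finally, Theorem 2 concerns only local chains from a worst-case start. It does not rule out an efficient algorithm that treats each orientation separately.

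## 2 Preliminaries

We orient $K$ as in Theorem 2, which is no restriction for Theorem 1. We work on the torus $\mathbb T=(\mathbb R/\ell\mathbb Z)^2$ with $\ell$ even, partitioned into *blocks* of side $2$. Constants $c,C>0$ depend only on $K$ and $\delta$ unless stated otherwise. For a set $A$ of lattice sites, $\partial A$ is its outer vertex boundary. Rotation by $90^\circ$ is denoted by $J$.

### 2.1 Log-concavity and entropy

We use the following standard facts [20, 21].

- The volume of parallel slices of a convex set is log-concave.
- Convex bodies satisfy $|(A+B)/2|\ge\sqrt{|A||B|}$, with equality only for translates. We also use the functional form, the Prékopa–Leindler inequality.
- A real log-concave variable $X$ satisfies $\Pr[|X|\ge t\,\mathbb E|X|]\le Ce^{-ct}$ and $\Pr[|X|\le t\,\mathbb E|X|]\le Ct$.
- A log-concave density on $\mathbb R^2$ is at most $C(\det\operatorname{Cov})^{-1/2}$.

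For a parameter $z>0$, let $\pi=\sum_n\frac{z^n}{n!}dx_1\cdots dx_n$ be the reference measure on finite point sets. The entropy $S(\omega_U)$ of a random configuration in a region $U$ is minus the expected logarithm of its density with respect to $\pi$. It obeys the chain rule over disjoint regions, and conditioning does not increase it. The variational principle states that

$$S(\omega_U)+\mathbb Ef(\omega_U)\le\log\int e^{f}\,d\pi. \tag{1}$$

The difference between the two sides is the relative entropy with respect to the law proportional to $e^f\pi$. All integrals against $\pi$ are over admissible configurations.

### 2.2 Excess area

Points of an admissible $\omega$ are at Euclidean distance at least $1$. We extend $\omega$ to a saturated set $\omega^+$ by a local rule. Divide $\mathbb T$ into closed cells of side $1/2$, colored periodically modulo $2\mathbb Z^2$ with $16$ colors, and process the colors in order. In each cell that has a point at distance at least $1$ from all current points, add the lexicographically smallest such point.

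Take the Delaunay triangulation of $\omega^+$, with ties broken by a local translation-invariant rule. All circumradii are below $1$. With $a=\sqrt3/4$, define the *excess* of a triangle by

$$h(T)=\operatorname{area}(T)-a+\sum_{v\in T\text{ added}}\frac{2a}{\deg v}.$$

Let $H(U)$ be the total excess of the triangles with centroid in $U$. It is determined by the particles within a constant distance $C_0$ of $U$, and the construction commutes with translations by $2\mathbb Z^2$. Euler's formula gives $H(\mathbb T)=|\mathbb T|-2a|\omega|$.

A triangle of some type has a circumdisc that is empty in $\omega^+$, so it belongs to the triangulation. We call these triangles *intact* and all others *broken*. Intact triangles that share an edge have the same type. The first part of the next lemma is the usual proof of Thue's theorem [22].

**Lemma 3.** *Every triangle has $h\ge0$. Within distance $3$ of a broken triangle, there is a triangle with $h\ge c$.*

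*Proof.* The sides are at least $1$ and the circumradius is below $1$. Hence the largest angle lies in $[60^\circ,120^\circ]$, and the area is at least $a$.

For the second claim, consider a limit of configurations in which all nearby triangles have excess tending to $0$. These triangles have no added vertex. In the limit, each has sides $(1,1,1)$ or $(1,1,\sqrt3)$. In the latter case, the triangle across the long side has the same shape, and its apex is the circumcenter of the first. This contradicts the Delaunay property. Finally, the only unit vectors outside $\operatorname{int}K$ are the edge midpoints, so an admissible unit triangle belongs to some $\mathbb L_i$. ∎

Let $P$ be large, and set

$$b=\log P,\qquad\beta=\sqrt3P,\qquad z=P^2e^{-f_0+2/(3P)},\qquad\lambda=ze^{3P/2},$$

where $f_0$ is a constant defined in Section 3. Every large $\lambda$ arises in this way. The Gibbs distribution $\mu$ on $\mathbb T$ has density $e^{-\beta H(\mathbb T)-\Psi}$ with respect to $\pi$, where $\Psi$ is the normalizing constant.

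Write an intact triangle as the image of a lattice triangle under $x\mapsto x+u(x)/P$, with $u$ affine. The *gap* of its edge from $x$ to $x+e$ is $g=e\cdot(u_{x+e}-u_x)$. Since $K$ is flat near $e$, this pair is admissible exactly when $g\ge0$. The three gaps determine the symmetric part in $\nabla u=\operatorname{sym}\nabla u+\psi J$. Expanding the area gives

$$\beta h(T)=\frac12\sum_{e\in T}g_e+\frac3{4P}\det\nabla u,\qquad\det\nabla u=\det\operatorname{sym}\nabla u+\psi^2. \tag{2}$$

As $\delta$ is small, $\beta h(T)$ is comparable to $|\operatorname{sym}\nabla u|+\psi^2/P$.

## 3 The polytope model

Fix a triangular lattice $\mathbb L$ with unit vectors $e_1,e_2,e_3$ at angles of $120^\circ$. For an edge $e=(x,x+e_j)$, let $\nabla_ev=e_j\cdot(v_{x+e_j}-v_x)$. We extend functions on sites affinely to triangles. For a finite set $A$ with incident edges $E(A)$ and *thresholds* $s\in\mathbb R^{E(A)}$, define

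$$W(A;s)=\operatorname{vol}\{v\in(\mathbb R^2)^A:\ g_e:=s_e+\nabla_ev\ge0\text{ for all }e\in E(A)\},$$

with $v=0$ outside $A$. In each direction, the sum of the gaps equals the sum of the thresholds.

On the torus $\Lambda_n=\mathbb L/n\mathbb L$ with $N=n^2$ sites, set $V_n(s)=W(\Lambda_n\setminus\{0\};s)$. A vector $\gamma\in\mathbb R^3$ stands for the thresholds equal to $\gamma_j$ in direction $e_j$. We write

$$\sigma_n(\gamma)=N^{-1}\log V_n(\gamma),\qquad\gamma_0=2/3,\qquad\gamma_*=(\gamma_0,\gamma_0,\gamma_0).$$

### 3.1 Averaging the constraints

The function $\log V_n$ is concave and invariant under translations and $120^\circ$ rotations of $s$. Moreover, $V_n$ is homogeneous of degree $2(N-1)$. If $\bar s$ denotes the vector of direction-wise averages of $s$, it follows that

$$\log V_n(s)\le\log V_n(\bar s)\le\log V_n(\gamma_*)+(1-1/N)\sum_e(s_e-\gamma_0). \tag{3}$$

Let $\gamma\in[1/2,1]^3$, and let $v$ be uniform on the torus polytope. Each gap is nonnegative and log-concave with mean $\gamma_j$. Periodicity gives $\sum_T\det\nabla v=0$, so (2) implies $\sum_T\psi^2\le C\sum_eg_e^2$. By translation invariance and log-concavity,

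$$\Pr[|\nabla v(T)|\ge t]\le Ce^{-ct}. \tag{4}$$

Bounding the entropy of the increments along a spanning tree shows $\sigma_n(\gamma)\le C$. Moving each site within a small disc shows $\sigma_n(\gamma)\ge-C$.

Next, let $A_1,\dots,A_m\subset\Lambda_n$ be disjoint and pairwise non-adjacent, with complement $D\ni0$. If all thresholds are at least $s_0\in(0,1]$, then

$$V_n(s)\ge c\,(s_0/2N)^{2|D|}\prod_jW(A_j;s). \tag{5}$$

Indeed, after scaling the configurations on the sets $A_j$ by $1-1/N$, each site of $D$ can move freely within distance $s_0/2N$.

Let $W^*$ be defined like $W$, with the additional constraint $|\nabla v|\le C\log n$ on all triangles.

**Lemma 4.** *Let $\gamma\in[1/2,1]^3$. Every nonempty $A\subsetneq\Lambda_n$ satisfies*

$$\log W^*(A;\gamma)\ge|A|\sigma_n(\gamma)-C|\partial A|\log n.$$

*Moreover, $\sigma=\lim_n\sigma_n$ exists on this cube, and $|\sigma_n-\sigma|\le C(\log n)/n$.*

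*Proof.* By (4), the additional constraint retains at least half of the torus polytope. Choose $v$ uniformly from this convex set, and add a constant vector so that the spatial mean of $v$ is uniform in $[-1/2,1/2]^2$. The resulting law is translation invariant and centered. Its differential entropy is at least $N\sigma_n(\gamma)-\log2$.

Shearer's inequality [23], applied to the translates of $A\cup\partial A$, shows that this set carries at least its proportional share of the entropy. The entropy of $v_{\partial A}$ is at most $C|\partial A|\log n$. So the conditional entropy of $v_A$ given $v_{\partial A}$ is at least the claimed lower bound. It is at most the expected logarithmic volume of the set of allowed $v_A$. By concavity, this is at most the logarithmic volume at the mean boundary value $0$, which is $\log W^*(A;\gamma)$.

If $n/2\le m\le2n$, cut $\Lambda_m$ along boundedly many rows and columns into pieces that embed in $\Lambda_n$. The first claim and (5) give $\sigma_m\ge\sigma_n-C(\log n)/n$. Summing over dyadic scales proves the second claim. ∎

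Define

$$f_0=\sigma(\gamma_*)-2,\qquad\varphi_n(\gamma)=\sigma_n(\gamma)-\sum_j\gamma_j-f_0,\qquad\varphi=\lim_n\varphi_n.$$

Then $\varphi(\gamma_*)=0$, and (3) gives $\varphi_n(\gamma)\le C(\log n)/n$ for all $\gamma\ge0$.

**Lemma 5.** *Let $A$ be contained in a rhombus of $(n-1)\times(n-1)$ sites, and let $s\ge0$. Extend $s+1/N$ to the remaining edges of $\Lambda_n$ by $\gamma_0$, and let $\bar s$ be the average of this extension. Then*

$$\log W(A;s)-\sum_{e\in E(A)}s_e\le f_0|A|+N\varphi_n(\bar s)+C(|\partial A|+n)\log n.$$

*In particular, the bound also holds without the term $N\varphi_n(\bar s)$.*

*Proof.* Apply (5) to $A$ and $A'=\Lambda_n\setminus(A\cup\partial A)$. Bound $W(A';\gamma_*)$ from below by Lemma 4, and $V_n$ from above by (3). This gives

$$\log W(A;s)+(N-|A|)(f_0+2)\le N\sigma_n(\bar s)+C(|\partial A|+n)\log n.$$

Since $|E(A)|\ge3|A|$, the extended thresholds sum to at most $\sum_{E(A)}s_e+2(N-|A|)+3$. Substituting the definition of $\varphi_n$ proves the claim. ∎

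### 3.2 Small strains are cheap

**Lemma 6.** *We have $\varphi(\gamma)=o(|\gamma-\gamma_*|)$ as $\gamma\to\gamma_*$.*

*Proof.* Let $n$ be a large multiple of $3$, and choose $v$ uniformly from the torus polytope at $\gamma_*$. Lowering one threshold in (3) gives $\Pr[g_e\ge t]\le e^{-t(1-1/N)}$.

We first consider two distinct edges $e,e'$ at a common site. With probability at least $1/2$, all gaps at the other endpoint of $e$ are at least $c$. Given all remaining sites, that endpoint is then uniform on a convex set that contains a disc of radius $c$. Moving it changes $g_e$ but not $g_{e'}$. The same holds with the edges exchanged, so the covariance matrix of $(g_e,g_{e'})$ is at least $cI$. Their joint density is therefore bounded.

Fix a site $x$, its edge $e$ in direction $e_1$, and an integer $m\ge2$. Condition on all other sites. Let $Y$ be the conditional probability that $g_e<t$ and the other five gaps at $x$ are at least $mt$. The preceding bounds give

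$$\mathbb EY\ge t(1-1/N)-Cmt^2.$$

The corresponding set of positions of $x$ has $m$ disjoint translates in direction $-e_1$ that are all allowed, so $Y\le1/m$. Its translate by $te_1$ becomes allowed when $s_e$ is raised by $t$. Thus, raising $s_e$ multiplies the area available to $x$ by at least $1+Y$.

Do this simultaneously at the $N/3$ sites of an independent sublattice coset that avoids $0$. Jensen's inequality and (3) yield

$$\sigma_n\big(\gamma_*+(t/3,0,0)\big)-\sigma_n(\gamma_*)\ge\tfrac13\mathbb E\log(1+Y)\ge\tfrac13(1-1/m)\,\mathbb EY.$$

Let $n\to\infty$, then $t\to0$, then $m\to\infty$. By symmetry, all three coordinates of every supergradient of $\sigma$ at $\gamma_*$ are at least $1$. Homogeneity forces their sum to be $2/\gamma_0=3$. Hence the supergradient is unique and equals $(1,1,1)$. ∎

### 3.3 The optimal strain is unique

**Lemma 7.** *For every $\varepsilon\in(0,1/6)$, there is a $c_\varepsilon>0$ such that $\varphi_n(\gamma)\le-c_\varepsilon$ for all sufficiently large $n$ and all $\gamma\ge0$ with $|\gamma-\gamma_*|\ge\varepsilon$.*

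*Proof.* By concavity and Lemma 4, it suffices to show that $\gamma_*$ is the only zero of $\varphi$. Suppose that $\gamma'$ is another, and let $\theta=\|\gamma'-\gamma_*\|_\infty$.

Fix a large $j$, and let $n\to\infty$ through multiples of $j$. Let $D$ consist of every $j$-th row and column. Its complement consists of $N/j^2$ rhombi $Q$. By Lemma 5, for a suitable $C$,

$$\operatorname{def}(s):=f_0j^2+\sum_{e\in E(Q)}s_e-\log W(Q;s)+Cj\log j\ge0\qquad\text{for all }s\ge0.$$

Call $s\in[0,j]^{E(Q)}$ *typical* if $\operatorname{def}(s)\le j^{3/2}$.

**Claim.** There is a $c_j>0$ with the following property. If $s,s'$ are typical and their sums in some direction differ by at least $\theta j^2/4$, then

$$W\big(Q;(s+s')/2\big)\ge e^{c_j}\sqrt{W(Q;s)W(Q;s')}.$$

By compactness, it suffices to exclude equality with $c_j=0$. In that case, the two polytopes are translates. Adding a suitable $\nabla v$ to $s'$ makes them equal, and changes neither $\operatorname{def}(s')$ nor the direction sums. Their common polytope contains $0$ and is also the polytope of $s\wedge s'\ge0$. From $\operatorname{def}(s\wedge s')\ge0$ we get $\sum(s-s\wedge s')\le j^{3/2}$, and likewise for $s'$. Thus $\sum|s-s'|\le2j^{3/2}$, which is impossible for large $j$. This proves the claim.

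Now sample the torus polytope at $\gamma\in\{\gamma_*,\gamma'\}$. By (4), the entropy of $v_D$ is at most $C|D|$, so

$$\mathbb E\sum_Q\log W(Q;g)\ge N\sigma_n(\gamma)-CN/j.$$

As $\varphi(\gamma)=0$, each rhombus has $\mathbb E\operatorname{def}(g)\le Cj\log j$ for large $n$. By Markov's inequality and (4), there is an event $\mathcal E_\gamma$ of probability at least $1/2$ on which $\sum_eg_e^2\le CN$ and all but a fraction $j^{-1/4}$ of the rhombi are typical.

Take any configuration from $\mathcal E_{\gamma_*}$ and any from $\mathcal E_{\gamma'}$. Their total gaps in some direction differ by $\theta N$. By Cauchy–Schwarz, atypical rhombi and edges inside $D$ account for at most $CNj^{-1/8}$ of this difference. A second application shows that the claim applies to at least a fraction $c\theta^2$ of the rhombi.

The weight of $v_D$ is $\prod_QW(Q;g)$ times the indicator of the convex constraints inside $D$. The Prékopa–Leindler inequality in these coordinates gives

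$$V_n\big((\gamma_*+\gamma')/2\big)\ge\tfrac12\,e^{c\theta^2c_jN/j^2}\sqrt{V_n(\gamma_*)V_n(\gamma')}.$$

So $\varphi$ is positive at the midpoint, which contradicts (3). ∎

## 4 Bounding the free energy of a rectangle

From here on, $o(\cdot)$ refers to $P\to\infty$.

### 4.1 Filling a region with a crystal

**Lemma 8.** *Let $A\subset\mathbb L_i$ have diameter at most $2P^3$. Let $\Phi$ be affine with linear part $I+G/P$, where $|G|\le2$ and $\gamma_j:=e_j\cdot Ge_j\in[1/2,1]$. There is a random admissible configuration $\{\Phi(x)+v_x/P:x\in A\}$ with $|\nabla v|\le Cb$, and with $|v_x|\le1$ at sites adjacent to $\partial A$, such that*

$$S-\beta\,\mathbb E\sum_Th(T)\ge|A|\Big(\varphi(\gamma)-\frac3{2P}\big(\det G-\gamma_0^2\big)\Big)-Cb|\partial A|.$$

*Here $v=0$ outside $A$, and the sum is over the images of the lattice triangles with vertices in $A$.*

*Proof.* Apply Lemma 4 with $n=\lceil P^4\rceil$ to the sites of $A$ that are not adjacent to $\partial A$. Scale their polytope by $1-P^{-10}$, and let the remaining sites of $A$ move within distance $P^{-10}/10$. Choose $v$ uniformly from this convex set. Its logarithmic volume is at least $|A|\sigma(\gamma)-Cb|\partial A|$.

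The map $\Phi+v/P$ has gradient $I+o(1)$. Thus, non-neighbors do not overlap, all triangles are intact, and the point set determines $v$. Each particle contributes a further $\log(z/P^2)=-f_0+3\gamma_0^2/(2P)$ to $S$. The total area of the triangles that touch $A$ does not depend on $v$, so we may evaluate (2) at $v=0$. This gives the claim. ∎

For $G=\gamma_0I$, the volume term vanishes. We call this crystal *relaxed*. It fills any rectangle with sides at most $P^3$, leaving an empty margin of width $3$, at a cost of $CP$ per unit of perimeter. For $\ell\ge P^3$, tiling the torus with such rectangles and using (1) gives

$$\Psi\ge-C|\mathbb T|/P^2. \tag{6}$$

### 4.2 Configurations with lattice coordinates

We now define a penalty for deviations from the relaxed crystal. Call a triangle *costly* if $h\ge b^2/P$, and let $H_+$ denote the total excess of costly triangles. By (2), an intact triangle that is not costly has $|\operatorname{sym}\nabla u|\le Cb^2$.

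Let $L=\lceil b^3\rceil$, and let $Q$ be the rhombus of $L\times L$ sites at the origin. If all triangles within distance $10L$ of $T$ are intact, they have local lattice coordinates, and we set

$$\xi(T)=L^{-2}\sum_{y\in Q}\nabla u(T+y)-\gamma_0I,\qquad\xi_*(T)=\min\{|\xi(T)|^2,P^{0.9}\}.$$

Otherwise, we set $\xi_*(T)=0$. The *penalty* of a region is

$$\Delta(U)=\beta H_+(U)+P^{-1}\sum_{T\text{ in }U}\xi_*(T).$$

A *chart* on a finite set $A\subset\mathbb L_i$ is a map $u\colon A\to\mathbb R^2$ with $|u|\le P^5$ such that $x\mapsto x+u_x/P$ sends every lattice triangle in $A$ to an admissible triangle of type $i$. We define $H(u)$ and $\Delta(u)$ as sums over these triangles. In a chart, we use the largest possible value $\xi_*(T)=P^{0.9}$ whenever some $T+y$ is missing.

**Lemma 9.** *There is a $c_1\in(0,1/2]$ such that, uniformly over sets $A$ in a rhombus of side $n\le P^2$,*

$$\int_{\text{charts}}(z/P^2)^{|A|}e^{-\beta H(u)+c_1\Delta(u)}\,du\le\exp\big(o(1/P)|A|+Cb(|\partial A|+n)\big).$$

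*Proof.* Fix a small $\varepsilon>0$. Call a translate of $Q$ *deviant* if all its incident triangles lie in $A$ and are not costly, and its vector of mean incident gaps is at distance at least $\varepsilon$ from $\gamma_*$. Choose a maximal family $Q_1,\dots,Q_m$ of deviant rhombi at mutual distance at least $5$. Let $p$ be the number of costly triangles. Let $Y$ consist of $\partial A$, the vertices of costly triangles, and the chosen rhombi.

**Step 1: the quadratic term.** Let $\tilde u=L^{-2}\sum_{y\in Q}u(\cdot+y)$. Take a $b^{-10}$-Lipschitz cutoff $\eta$ with values in $[0,1]$. It vanishes outside the triangles of $A$ and within distance $20L$ of $Y$, and it equals $1$ in these triangles beyond distance $20L+b^{10}$ from $Y$.

By maximality of the family, $|\operatorname{sym}\xi|\le C\varepsilon+Cb^2/L$ on the support of $\eta$. There, for large $P$,

$$\det\nabla\tilde u\ge\gamma_0^2-C\varepsilon+c|\xi|^2.$$

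Write $du_1\wedge du_2-d\tilde u_1\wedge d\tilde u_2=d(u_1-\tilde u_1)\wedge du_2+d\tilde u_1\wedge d(u_2-\tilde u_2)$ and integrate by parts. With all integrals taken over triangles that are not costly, this gives

$$\Big|\int\eta\,(\det\nabla u-\det\nabla\tilde u)\Big|\le CLb^{-10}\int|\nabla u|^2\le Cb^{-7}\int(\psi^2+b^4).$$

Use this estimate with weight $(1-b^{-5})\eta$. With the remaining weight, which is at least $b^{-5}$, use $\det\nabla u\ge\psi^2-Cb^4$. The latter absorbs the error in $\psi^2$. Since $\eta<1$ on at most $Cb^{20}|Y|$ triangles, we obtain

$$\sum_{T\text{ not costly}}\det\nabla u\ge2|A|(\gamma_0^2-C\varepsilon)+c\sum_T\xi_*(T)-P^{0.95}|Y|.$$

After multiplication by $3/(4P)$, the main term cancels the term $2|A|/(3P)$ in $|A|\log(z/P^2)$.

**Step 2: the linear term.** Let $A_0$ be the set of sites at distance at least $2$ from the chosen rhombi whose six triangles lie in $A$ and are not costly. Let $D=A\setminus(A_0\cup\bigcup_jQ_j)$, so that $|D|\le C(|\partial A|+p+mL)$. For small $c_1$, Step 1 and (2) bound the logarithm of the integrand by

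$$-f_0|A|-\sum_{e\in E(A_0)}g_e-\sum_j\sum_{e\in E(Q_j)}g_e-\frac{b^2p}2+\frac{C\varepsilon|A|}P+P^{-0.05}|Y|.$$

Fix the costly triangles, the chosen rhombi, and $u_D$. This fixes the direction sums of the gaps in each of the sets $A_0,Q_1,\dots,Q_m$. Integrate over these sets using Lemma 5. For each $Q_j$, use a torus of side $L+1$, so that Lemma 7 supplies a gain of $c_{\varepsilon/2}L^2$. Integrating over $u_D$ costs at most $e^{Cb|D|}$. The result is at most

$$\exp\big(C\varepsilon|A|/P+Cb(|\partial A|+n)-b^2p/4-c_{\varepsilon/2}L^2m/2\big).$$

There are at most $P^5$ locations for each costly triangle or rhombus. Summing over all choices therefore costs a factor of at most $2$ for large $P$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

### 4.3 Arbitrary configurations

Dislocations prevent global lattice coordinates. We show that each dislocation has enough excess to pay for a cut that isolates it.

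Let $r=\lceil b^{20}\rceil$. For a rectangle $U$, let $U^\circ$ be the set of its points at distance at least $r$ from its boundary. Both $H(U^\circ)$ and $\Delta(U^\circ)$ are determined by $\omega_U$.

**Lemma 10.** *Let $U$ be a rectangle with sides at most $P^3$. Every admissible $\omega_U$ can be partitioned into $n_0$ leftover particles and the images of charts inside $U^\circ$, with domains $A_j$ in rhombi of sides $n_j\le P^2$, such that*

$$\mathcal C:=n_0+\sum_j(|\partial A_j|+n_j)\le C\Big(\frac{|U|}{Pb^2}+r\operatorname{per}(U)+\frac P{b^2}H_+(U^\circ)\Big).$$

*Proof.* Consider the squares of a grid of mesh $r$ that lie at depth at least $10r$ in $U$. Call such a square *heavy* if the concentric square of side $3r$ has excess at least $b^4$. Triangles that are not costly contribute $o(1)$ to this excess, so there are at most $CH_+/b^4$ heavy squares.

Cut the region along grid lines into rectangles with sides of order at most $Pb^2$, using as few cuts as possible. For each heavy square, extend its four sides across the rectangle that contains it, and discard the square. The remaining rectangles, called *pieces*, have total perimeter at most

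$$C\big(|U|/(Pb^2)+\operatorname{per}(U)+PH_+/b^2\big).$$

Fix a piece. We use the ball construction from vortex theory [24]. Place a disc of radius $b^{12}$ at every broken triangle within distance $r/2$ of the piece. Repeatedly replace two intersecting discs by a disc that contains both and whose radius is the sum of their radii. By Lemma 3, each $r$-square contains at most $Cb^4$ of the original centers. By induction, all radii stay below $Cb^{16}$. Keep the discs that meet the piece. They are disjoint, and the outer annulus of width $b^{12}/2$ in each of them meets only intact triangles.

On an intact triangle, let $\mathsf F$ be the matrix that maps it to the corresponding lattice triangle. The vector-valued form $\mathsf F\,dy$ is closed in the interior of the intact region. By (2), we have $|\mathsf F-I|\le C\delta$ and $|\operatorname{sym}\mathsf F-I|\le Ch$.

Let $\mathsf p$ be the period of this form around one of the discs. It is a lattice vector. Take a unit vector $v$ and a smooth function $\chi$ that vanishes outside the disc and has gradient $v$ in the part enclosed by the annulus. We can ensure $|D^2\chi|\le Cb^{16}/b^{24}$. Stokes' theorem, with the vector field $J\nabla\chi$, gives

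$$|Jv\cdot\mathsf p|=\Big|\int_{\text{annulus}}\big(JD^2\chi J^{\mathsf T}\big):(\mathsf F-I)\Big|\le Cb^{-8}\cdot b^4,$$

because the first matrix is symmetric. Hence $\mathsf p=0$.

The union of the piece and its discs is simply connected. Thus, after removing the parts enclosed by the annuli, the form has a single-valued primitive. Any two points of the piece outside the discs are joined by a path of at most $\pi/2$ times their distance, obtained by detouring along the circles. Since $|\mathsf F-I|\le C\delta$, the primitive is injective on these points. It therefore provides a chart for the particles at distance at least $3$ from the discs and from the boundary of the piece.

All other particles are leftover. Each broken triangle affects boundedly many pieces, so the discs and heavy squares add at most $Cr^2H_+$ to $\mathcal C$. ∎

**Proposition 11.** *For every rectangle $U$ with sides at most $P^3$ and every random admissible configuration,*

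$$S(\omega_U)-\beta\,\mathbb EH(U)\le-c\,\mathbb E\Delta(U^\circ)+o(1/P)|U|+\sqrt P\operatorname{per}(U)+1.$$

*Proof.* Take the decomposition of Lemma 10, with charts $u_j$. At most $C\mathcal C$ intact triangles in $U^\circ$ lie outside the charts. Hence

$$-\beta H(U^\circ)+\frac{c_1}2\Delta(U^\circ)\le\sum_j\big(-\beta H(u_j)+c_1\Delta(u_j)\big)-\frac{c_1}2\beta H_+(U^\circ)+\mathcal C.$$

For every fixed $C'$ and large $P$, Lemma 10 bounds the last two terms by

$$-C'b\,\mathcal C+o(1/P)|U|+\sqrt P\operatorname{per}(U).$$

A domain is determined by its boundary edges. So, for a given value of $\mathcal C$, there are at most $e^{Cb\mathcal C}$ choices for $n_0$, the types, and the domains up to translation. Each leftover particle contributes a factor $z|U|\le e^{Cb}$, and Lemma 9 bounds the integral over each chart. For large $C'$, the sum over $\mathcal C$ costs a factor of at most $2$. Now apply (1) and $H(U)\ge H(U^\circ)$. ∎

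## 5 A Peierls estimate

We choose constants in the following order: $\alpha$ small, $\varepsilon\le\alpha^4$ small, $M$ a large integer, and $\Theta$ large. Then $P$ is taken sufficiently large. The constants $c,C$ do not depend on these choices. Set

$$w_0=2\lceil MP\rceil,\qquad w=Mw_0,\qquad R=w\lceil\Theta P^2/w\rceil.$$

Let $\ell\ge P^3$ be a multiple of $R$, and partition $\mathbb T$ into *boxes* of side $R$. Two boxes are adjacent if they touch, and $N[X]$ is the closed neighborhood of a set $X$ of boxes. Let $U_x$ be the union of the nine boxes in $N[x]$.

The *window* of a box $x$ is the concentric square of side $2R$. The *label* $t_x$ is a type that covers the largest area of the window. The box is *mixed* if this area is less than a fraction $1-\alpha$ of the window. Adjacent boxes that are not mixed have the same label.

By the isoperimetric inequality in a square, the window of a mixed box meets at least $c\sqrt\alpha R$ broken triangles. Lemma 3 then gives

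$$x\text{ is mixed}\quad\Longrightarrow\quad\Delta(U_x^\circ)\ge c\sqrt\alpha\,PR. \tag{7}$$

**Proposition 12.** *With these choices, every set $X$ of boxes satisfies $\mu(\text{all boxes in }X\text{ are mixed})\le\varepsilon^{|X|}$.*

We will use a standard consequence of such a bound. If it holds under some law for all subsets of a square of boxes, then any two boxes $x,y$ of that square satisfy

$$\Pr[t_x\ne t_y]\le C\varepsilon^{1/4}. \tag{8}$$

Indeed, different labels force a separating dual path or circuit in the square, each edge of which borders a mixed box. If it has length $n$, it lies within distance $Cn$ of $x$ or $y$ and borders at least $n/4$ mixed boxes. Summing over the at most $C^n$ choices gives (8).

### 5.1 An extremal pattern

Choose $C_1$ with $k^9e^{-C_1}\le\varepsilon$, and then $C_2$ with $ke^{C_1-C_2}\le\varepsilon$. A *pattern* is a set $X$ of boxes together with a map $\tau\colon N[X]\to\{1,\dots,k\}$. Its number of violations is

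$$\operatorname{viol}=\#\{x\in X:x\text{ is not mixed}\}+\#\{y\in N[X]:t_y\ne\tau(y)\}.$$

Fix a pattern that maximizes $e^{C_1|X|}\,\mathbb E_\mu e^{-C_2\operatorname{viol}}$. Let $\nu$ be the law proportional to $e^{-C_2\operatorname{viol}}\mu$.

**Lemma 13.** *The law $\nu$ has the following properties.*

1. *Its relative entropy with respect to $\mu$ is at most $C_1|X|$.*
2. *Each box in $X$ is mixed with probability at least $1/2$.*
3. *Every set $X'$ disjoint from $X$ is entirely mixed with probability at most $\varepsilon^{|X'|}$.*
4. *If $X\ne\emptyset$, then $\tau$ extends to all boxes so that $\nu(x\text{ is mixed or }t_x\ne\tau(x))\le C\alpha$ for all $x\notin X$. Adjacent boxes outside $X$ have the same value of $\tau$.*

*Proof.* The first claim follows by comparison with the empty pattern. Removing $x$ from $X$ gives $\nu(x\text{ is not mixed})\le e^{C_1-C_2}$, which proves the second. For the third, add $X'$ to $X$ and sum over the at most $k^{9|X'|}$ extensions of $\tau$.

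Changing one value of $\tau$ gives $\nu(t_y\ne\tau(y))\le ke^{-C_2}$ for $y\in N[X]$. For $x\notin N[X]$, take the largest square of boxes centered at $x$ that avoids $X$. It contains some $y\in N[X]$, and we set $\tau(x)=\tau(y)$. The probability bound follows from (8). Two adjacent boxes outside $X$ are, with positive probability, both unmixed and labeled according to $\tau$, so their values agree. ∎

If $X=\emptyset$, the third claim is Proposition 12. We assume $X\ne\emptyset$ and derive a contradiction. Expectations over configurations now refer to $\nu$.

### 5.2 Typical squares follow a single lattice

First, every box $x$ satisfies

$$\mathbb E\Delta(U_x^\circ)\le CPR. \tag{9}$$

To see this, condition on the configuration outside $U_x$. The conditional laws under $\nu$ and $\mu$ have density ratio at most $e^{CC_2}$. Comparing with a relaxed crystal in (1) shows that the conditional entropy of $\omega_{U_x}$, minus $\beta$ times the expected excess within distance $C_0$ of $U_x$, is at least $-CPR$. Hence $S(\omega_{U_x})-\beta\,\mathbb EH(U_x)\ge-CPR$. Proposition 11 gives (9), because $o(1/P)R^2=o(PR)$.

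Take a grid of *squares* of side $w$, shifted by a uniformly random vector of $2\mathbb Z^2$ modulo $w$. For a square $q$, let $q^-$ be the concentric square of side $w-2w_0$. Call $q$ *$i$-coherent* if the following holds for each side of $q^-$, for some vector $\theta$ that may depend on the side. Within distance $3C_0$ of the side, every particle is within $\alpha$ of a point of $(1+\gamma_0/P)\mathbb L_i+\theta$, and every point of this lattice is within $\alpha$ of a particle.

**Lemma 14.** *If $\Theta$ is large enough and $x\notin X$, the expected fraction of squares centered in $x$ that are not $\tau(x)$-coherent is at most $C\alpha$.*

*Proof.* Choose such a square uniformly, and consider one side of $q^-$. By (9), the expected number of triangles in $U_x^\circ$ with $h\ge P^{-1/2}$ is at most $CR\sqrt P$. The probability that one lies within distance $20L$ of the side is at most $CwL\sqrt P/R=o(1)$.

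Suppose that there is none. Then the strip around the side is intact and has lattice coordinates with $|\nabla u|\le CP^{3/4}$. By Lemma 13, its type is $\tau(x)$ except with probability $C\alpha$. The local average $\tilde u$ satisfies $|u-\tilde u|=o(P)$. The oscillation of $\tilde u(y)-\gamma_0y$ near the side is at most $C\sum|\xi(T)|$, summed over triangles at bounded distance from it.

For each of these triangles, $|\xi|\le\Theta^{-1/2}+\Theta^{1/2}\xi_*$. By (9), the expected sum of $\xi_*$ over them is at most $Cw/\Theta$. So the expected oscillation on this event is at most $Cw/\sqrt\Theta\le CM^2P/\sqrt\Theta$. For large $\Theta$, it exceeds $\alpha P/2$ with probability at most $\alpha$. ∎

### 5.3 Joining two crystals

For two squares $q,q'$ that share an edge, the *corridor* is the rectangle of width $2w_0$ between the facing sides of $q^-$ and $q'^-$.

**Lemma 15.** *Let $q^-$ and $q'^-$ carry the restrictions of two possibly different admissible configurations. For large $M$, the corridor has a random admissible filling that stays at distance $2$ from its short sides, with the following property. Its entropy, minus $\beta$ times the expected excess within distance $C_0$ of the corridor, is at least $-CPw$. If both squares are $i$-coherent in their respective configurations, it is at least $-C\alpha Pw$.*

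*Proof.* A relaxed crystal with an empty margin gives the first bound.

For the second, let $\mathsf n$ be the unit normal from $q$ to $q'$. Choose representatives $\theta,\theta'$ of the two offsets with $|\theta-\theta'|\le2$. Let $\Phi$ be the affine map that adds to $(1+\gamma_0/P)x$ an offset varying linearly across the corridor, from $\theta+C_3\alpha\mathsf n$ to $\theta'-C_3\alpha\mathsf n$. Here $C_3$ is a large constant. Its linear part is $I+G/P$ with $G=\gamma_0I+O(1/M)$.

Let $A$ consist of the sites whose images lie in the corridor, at distance at least $3$ from its short sides. Near a long side, we instead use the position of the matching particle in the given configuration to decide on which side the site lies. Thus, $A$ continues exactly where the retained particles end. Fill $A$ using Lemma 8.

Consider a lattice edge $e$ from a retained particle in $q^-$ to a site of $A$. In the given configuration, the corresponding bond crosses the side, so $e\cdot\mathsf n\ge-3\alpha$. No lattice direction is perpendicular to $\mathsf n$, by our choice of orientation. For small $\alpha$, this forces $e\cdot\mathsf n\ge c$. The shift by $C_3\alpha\mathsf n$ therefore compensates for the error $\alpha$ and makes the pair admissible. The other side is symmetric, and non-neighbors are too far apart to overlap.

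Triangles near the long sides have excess $O(\alpha)$, so they cost $C\alpha Pw$. The short sides cost $CPw_0=CPw/M$. By Lemmas 6 and 8, the interior costs at most

$$Cww_0\big(\eta(M)/M+1/P\big)+Cbw,$$

where $\eta(M)\to0$ as $M\to\infty$. The total is at most $C\alpha Pw$ for large $M$ and then large $P$. ∎

### 5.4 Covering the torus with random translates

*Proof of Proposition 12.* Order the blocks of $\mathbb T$. For a union $U$ of blocks, define its share of the free energy of $\nu$ by

$$\mathcal F(U)=\sum_{B\subset U}\big(S(\omega_B\mid\text{all earlier blocks})-\beta\,\mathbb EH(B)\big).$$

This is additive in $U$, and $\mathcal F(U)\le S(\omega_U)-\beta\,\mathbb EH(U)$. In particular, Proposition 11 bounds the share of a rectangle. By Lemma 13,

$$\mathcal F(\mathbb T)\ge\Psi-C_1|X|. \tag{10}$$

Take the random grid of Section 5.2 and an independent, uniformly random multiple $t$ of $w$ in $[w,R/8]$. Let $\Gamma$ be the union of the squares within sup-distance $t$ of a box in $N[X]$. Partition the remaining squares into sets $\mathcal A_1,\dots,\mathcal A_k$ according to the value of $\tau$ on the boxes they meet.

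**Step 1: the walls.** Choose at least $|X|/25$ boxes $x\in X$ whose sets $U_x$ are disjoint. The rest of $\Gamma$ can be partitioned into $C|X|$ rectangles with sides at most $R$. Proposition 11, Lemma 13 and (7) give

$$\mathcal F(\Gamma)\le-\big(c\sqrt\alpha-o(1)\big)PR|X|. \tag{11}$$

**Step 2: the domains.** Fix the grid, $t$, and a nonempty $\mathcal A=\mathcal A_i$. Let it consist of $n$ squares, of which $n'$ are adjacent to its complement. Then $n'\le C|X|R/w$.

Take independent copies of $\nu$, translated by independent uniform vectors $y_1,y_2,\dots$ of $(w\mathbb Z/\ell\mathbb Z)^2$. Assign each square $q$ of the torus to the first $j$ with $q-y_j\in\mathcal A$. Its *source* $q-y_j$ is uniform in $\mathcal A$.

Call an edge of the grid a *cut* if its two squares are assigned to different copies. Remove the corridor of every cut, together with the squares of side $2w_0$ centered at its endpoints. Everywhere else, keep the assigned copy. Fill the corridors by Lemma 15, and the small squares by relaxed crystals with empty margins. For each choice of translations, this defines a random admissible configuration.

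The entropy of the retained part of each copy is at least the sum of its conditional entropies in $\mathcal F$. At distance more than $C_0$ from the removed regions, the excess is unchanged. By Proposition 11, the shares of the removed regions are at most $o(Pw)$ per cut. Let $p(q)$ be the probability that a source square $q$ is not $i$-coherent. By (1), $\Psi$ is at least the sum of the shares of all sources, minus $CPw(\alpha+p(q))$ for each incidence between a cut and a square with source $q$.

We count these incidences. Suppose that a given edge is a cut, and consider one of its two squares. If this square was assigned first, its source is a boundary square of $\mathcal A$, and each such source occurs with probability at most $1/n$. The other square is assigned first with probability at most $n'/n$, and in that case the source of our square is uniform in $\mathcal A$.

Write $|\mathcal A|$ for the area of $\mathcal A$. Averaging over the translations and multiplying by $|\mathcal A|/|\mathbb T|$ gives

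$$\mathcal F(\mathcal A)\le\frac{|\mathcal A|}{|\mathbb T|}\Psi+CPw\sum_{q\in\mathcal A}\big(\alpha+p(q)\big)\Big(\mathbf 1\{q\text{ is a boundary square}\}+\frac{n'}n\Big).$$

Now average over the grid and $t$. Boundary squares lie in at most $25|X|$ boxes, and a given square is a boundary square for at most two values of $t$. Also, $\mathcal A_i$ retains at least half of each box $x\notin N[X]$ with $\tau(x)=i$. Lemma 14 therefore bounds the mean of the last term by $C\alpha PR|X|$.

**Step 3: comparison.** Sum over the types and add (11). For some grid and some $t$,

$$\mathcal F(\mathbb T)\le\Psi-\frac{|\Gamma|}{|\mathbb T|}\Psi-\big(c\sqrt\alpha-C\alpha-o(1)\big)PR|X|.$$

By (6), the second term is at most $CR^2|X|/P^2=o(PR)|X|$. For small $\alpha$ and large $P$, this contradicts (10). Hence $X=\emptyset$. ∎

## 6 The hard-polygon model

### 6.1 Coexistence of orientations

*Proof of Theorem 1.* Choose $\alpha$ small in terms of $\kappa$. By Proposition 12 and (8), any given box is unmixed and has the same label as the box at the origin with probability at least $1-C\alpha$, uniformly in $\ell$.

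The torus distributions have locally bounded densities with respect to $\pi$, and the interaction has finite range. A subsequence therefore converges on all bounded local functions to a translation-invariant Gibbs measure, which inherits this bound.

By the ergodic theorem, the triangles of type $i$ almost surely have a density $D_i$. The bound above gives $\mathbb E\max_iD_i\ge1-C\alpha\ge1-\kappa$. So for some $i$, the event $\{D_i\ge1-\kappa\}$ has positive probability. It is a translation-invariant tail event, and conditioning on it yields a translation-invariant Gibbs measure $\mu_i$.

Rotation by $\pi/(3k)$ preserves $K$ and permutes the types cyclically. The rotations of $\mu_i$ are the remaining measures. ∎

### 6.2 Slow mixing

*Proof of Theorem 2.* We first extend Proposition 12 to the hard-core representation. Replace $\pi$ by the measure that gives weight $(z/\varrho^2)^{|\omega|}$ to each set of grid points. Section 5 uses only the product structure of $\pi$, its invariance under $2\mathbb Z^2$, Lemma 8, and Proposition 11 for rectangles made of blocks.

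For fixed $P$, there are finitely many such rectangles up to translation. The integrands in Proposition 11 are bounded, involve boundedly many particles, and are continuous outside a semialgebraic null set. Their Riemann sums therefore converge. The convex sets in Lemma 8 have bounded dimension and diameter, and their inradii are bounded below. So their normalized numbers of grid points converge uniformly to their volumes. For $\varrho\ge\varrho_0(P)$, both statements hold with an additional error of at most $1$, which the other error terms absorb. Thus Proposition 12 holds in both models, independently of $\ell$.

Let $m=\ell/R$. By (8), with probability at least $1/2$, at least $3/4$ of the boxes are unmixed and carry a common label. For some label $i$, this has probability at least $1/(2k)$. Since $k$ is even, rotation by $90^\circ$ preserves $K$, the torus, the boxes and the grid. It maps $\mathbb L_i$ to a different lattice. So, if $\phi$ denotes the fraction of boxes with label $i$, both $\{\phi\ge3/4\}$ and $\{\phi\le1/4\}$ have probability at least $1/(2k)$.

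Decompose the dual boundary of the set of boxes with label $i$ into connected contours $\mathsf c$, and define

$$\Sigma=\sum_{\mathsf c}\min\{|\mathsf c|,|\mathsf c|^2/m\}.$$

If $\phi\in[1/3,2/3]$, then $\Sigma\ge m/3$. This is clear if some contour has length at least $m$. Otherwise, each contour is contractible and encloses at most $|\mathsf c|^2$ boxes, and together they enclose at least $m^2/3$ boxes.

By Proposition 12, a given family of disjoint contours of total length $n$ occurs with probability at most $(2\varepsilon^{1/4})^n$. There are at most $m^2C^n$ contours of length $n$. Expanding the product over contours gives

$$\mathbb Ee^{\Sigma}\le\exp\Big(m^2\sum_{n\ge1}\big(C\varepsilon^{1/4}\big)^n\big(e^{\min\{n,n^2/m\}}-1\big)\Big)\le e^{C\varepsilon^{1/4}m}.$$

For small $\varepsilon$, it follows that $\mu(\phi\in[1/3,2/3])\le e^{-m/4}$.

One step of the chain changes boundedly many labels. For large $\ell$, the stationary flow out of $\{\phi>1/2\}$ is thus at most $e^{-m/4}$, while this event and its complement each have probability at least $1/(2k)$. The conductance bound [25] proves the theorem. ∎

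## References

1. T. Friedrich, A. Göbel, M. S. Krejca, M. Pappik. A spectral independence view on hard spheres via block dynamics. 2021.
2. M. Michelen, W. Perkins. Analyticity for classical gasses via recursion. *Comm. Math. Phys.*, 2023.
3. A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.
4. L. Bowen, M. Michelen, W. Perkins. A phase transition for the hard sphere model on the hyperbolic plane. arXiv:2607.23873.
5. T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.*, 2007.
6. D. Ruelle. Existence of a phase transition in a continuous classical system. *Phys. Rev. Lett.*, 1971.
7. J. L. Lebowitz, A. Mazel, E. Presutti. Liquid–vapor phase transitions for systems with finite-range interactions. *J. Stat. Phys.*, 1999.
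8. Q. He, I. Jauslin, J. Lebowitz, R. Peled. Liquid-vapor transition in a model of a continuum particle system with finite-range modified Kac pair potential. arXiv:2510.24825.
9. D. Dereudre, C. Renaud-Chan. First-order phase transition for Gibbs point processes with saturated interactions. arXiv:2602.11078.
10. OpenAI. A continuum temperature singularity for a radial pair potential. Preprint, github.com/openai/math, 2026.
11. M. Disertori, A. Giuliani, I. Jauslin. Plate-nematic phase in three dimensions. arXiv:1805.05700.
12. L. Bowen, R. Lyons, C. Radin, P. Winkler. Fluid-solid transition in a hard-core system. *Phys. Rev. Lett.*, 2006.
13. A. T. Gaál. Long-range order in a hard disk model in statistical mechanics. *Electron. Commun. Probab.*, 2014.
14. A. Mazel, I. Stuhl, Y. Suhov. High-density hard-core model on $\mathbb Z^2$ and norm equations in ring $\mathbb Z[\sqrt[6]{-1}]$. Preprint, 2019.
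15. Z. W. Salsburg, W. W. Wood. Equation of state of classical hard spheres at high density. *J. Chem. Phys.*, 1962.
16. H. Narayanan. Random concave functions on an equilateral lattice with periodic Hessians I. Preprint, 2020.
17. S. Sheffield. Random surfaces. *Astérisque* 304, 2005.
18. A. Magazinov, R. Peled. Concentration inequalities for log-concave distributions with applications to random surface fluctuations. *Ann. Probab.*, 2022.
19. G. Matheron. *Random Sets and Integral Geometry*. Wiley, 1975.
20. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2014.
21. S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
22. H.-C. Chang, L.-C. Wang. A simple proof of Thue's theorem on circle packing. Preprint, 2010.
23. M. Madiman, P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inform. Theory*, 2010.
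24. E. Sandier. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal.*, 1998. R. L. Jerrard. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal.*, 1999.
25. D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.
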